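# ON THE UNIQUENESS THRESHOLD $C^{1,1}$ FOR THE LAPLACIAN WITH A QUASI-VARIATIONAL GRADIENT CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the stationary quasi-variational inequality of Kunze and Rodrigues for the Dirichlet Laplacian with the pointwise constraint $|\nabla u|\le G(x,u)$. Existence has been known since 2000, whereas the available uniqueness results concern nonlocal bounds and small data. Let the domain in $\mathbb R^n$ be bounded and either convex or of class $C^{1,1}$, let the right-hand side lie in $L^p$ with $p>n$, and let $G$ be positive with a locally Lipschitz gradient. We show: a) There is exactly one solution, without any smallness or monotonicity condition. Its Laplacian lies in $L^p$, and a comparison principle holds. b) The smoothness of $G$ is sharp on the Hölder scale. On a disc, there can be two smooth solutions although $G\in C^{1,\alpha}$ for every $\alpha<1$. c) Under global bounds on $G$, the subproblems of the multiplier-penalty method are uniquely solvable, and the entire sequence of inexact iterates converges strongly.

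**Key Words:** Quasi-variational inequalities; Gradient constraints; Uniqueness; Comparison principle; Regularity; Multiplier-penalty method.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain, let $f:\Omega\to\mathbb R$ and $G:\mathbb R^n\times\mathbb R\to(0,\infty)$ be given, and write $X$ for the space of Lipschitz functions on $\mathbb R^n$ that vanish outside $\Omega$. With each $u\in C(\overline\Omega)$ we associate the convex set

$$K(u):=\{v\in X \mid |\nabla v(x)|\le G(x,u(x))\ \text{a.e. in }\Omega\}.\tag{1}$$

The *quasi-variational inequality* (QVI) studied here asks for a function $u\in K(u)$ with

$$\int\nabla u\cdot\nabla(v-u)\ \ge\ \int f\,(v-u)\qquad\forall v\in K(u).\tag{2}$$

For constant $G$, this is the elastic-plastic torsion problem.

Kunze and Rodrigues [13] studied solution-dependent bounds, also for more general operators, as models of stationary problems in superconductivity, thermoplasticity and electrostatics. They proved that solutions exist. Uniqueness is much less understood. Hintermüller and Rautenberg [10] obtain it by contraction for small data and for nonlocal bounds in which a fixed function is multiplied by a scalar functional of $u$; see also the survey by Rodrigues and Santos [16]. This argument does not reach the pointwise bounds in (1), because the general estimate for the dependence of a variational inequality on its gradient bound has only the Hölder exponent $1/2$, cf. [16, Thm. 2]. We know of no earlier uniqueness theorem for (2) with a general pointwise bound.

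The question also matters for algorithms. Building on Pang and Fukushima [15], Kanzow [11] analyzes a multiplier-penalty method for finite-dimensional QVIs and asks for which classes it is guaranteed to work. In his experiments, it is the only approach that solves all six `KunR` problems, which are discretized gradient-constrained QVIs from the library [6]. His criterion for monotone subproblems [11, Thm. 4.3] does not explain this success. It requires the partial and the total gradient of each constraint to be parallel, which in general fails once $G$ depends on $u$. The Banach space theory of Kanzow and Steck [12] covers gradient constraints, but its global convergence results concern limit points.

We prove the following results, where $\Omega$ is convex or of class $C^{1,1}$, $f\in L^p(\Omega)$ with $n<p<\infty$, and $G$ is positive.

- If $G\in C^{1,1}_{\rm loc}$, the QVI has exactly one solution. It satisfies $\Delta u\in L^p(\Omega)$ and depends monotonically on $f$ (Theorems 3.2 and 3.8).
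- If, in addition, $\Omega$ is of class $C^{1,1}$, the solution map is Lipschitz continuous from $H^{-1}$ to $H^1_0$ on bounded subsets of $L^p$ (Theorem 3.9).
- Under global $C^{1,1}$ bounds and a positive lower bound on $G$, the multiplier-penalty method has uniquely solvable subproblems, and its entire sequence of iterates converges (Proposition 4.2 and Theorem 4.3).
- Uniqueness can fail if $G$ only belongs to $C^{1,\alpha}$ for all $\alpha<1$, even on a disc with continuous $f$ (Theorem 5.1).

The last result shows that no argument based only on the Lipschitz continuity of $G$ can prove uniqueness. This distinguishes (2) from uniformly elliptic quasilinear equations in divergence form, where Lipschitz dependence on $u$ suffices [17]. A similar threshold, combined with a smallness condition, was found for rate-independent evolutions by Brokate, Krejčí and Schnabel [3].

The main new idea is to weight the difference of two solutions by an integrating factor of the characteristic system of $|\nabla u|=G(x,u)$. Each solution yields its own test function, and the two test functions agree to second order. The remaining tools are adapted from known arguments: the resolvent method of Brezis and Stampacchia [2], transport rays and perturbations of potentials from optimal transport [5, 7], Trudinger's logarithmic estimate [17], and the level set argument for noncoercive equations, cf. Droniou [4].

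Section 2 collects the assumptions and two standard facts. Regularity and uniqueness are proved in Section 3. Section 4 treats the algorithm, Section 5 contains the counterexample, and Section 6 lists some open questions.

*Notation:* Integrals without a domain are taken over $\Omega$, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. We put $t^\pm:=\max\{0,\pm t\}$. The partial derivatives of $G=G(x,s)$ are $\nabla_xG$ and $G_s$, and $\nabla G$ is its full gradient. Unless stated otherwise, $C$ denotes positive constants depending only on the quantities $\Omega,p,\gamma,\Gamma,L$ in Assumption 2.1.

## 2 Preliminaries

The following conditions are in force throughout Sections 2 to 4.

**Assumption 2.1**

(a) The bounded domain $\Omega$ is convex or of class $C^{1,1}$.

(b) The function $G$ is continuously differentiable, and there are constants $\gamma,\Gamma,L>0$ such that $\gamma\le G\le\Gamma$, $|\nabla G|\le L$, and $\nabla G$ is Lipschitz continuous with constant $L$.

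(c) $f\in L^p(\Omega)$ with $n<p<\infty$.

Note that $\Omega$ satisfies a uniform exterior ball condition. Every $v\in K(u)$ obeys $|v|\le R:=\Gamma\operatorname{diam}\Omega$.

The global bounds in (b) are no restriction as far as the solution set is concerned. Indeed, the truncations $\max\{-t,\min\{u,t\}\}$, $t\ge0$, of a solution belong to $K(u)$, so

$$\|\nabla(|u|-t)^+\|_2^2\le\int|f|\,(|u|-t)^+ .$$

Stampacchia's truncation argument gives $\|u\|_\infty\le c\|f\|_p$, where $c$ depends only on $\Omega$ and $p$. A positive $G\in C^{1,1}_{\rm loc}$ can therefore be modified outside a compact set so that (b) holds and the solution set is unchanged. One modification serves all $f$ in a bounded subset of $L^p$. Theorems 3.2, 3.8 and 3.9 thus extend to such $G$, with constants that also depend on this subset.

We use the following classical regularity results, see [9, Thms. 2.2.2.3, 3.2.1.2] and [8, Chap. 9].

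**Lemma 2.2** *Let $v\in H^1_0(\Omega)$ and $\Delta v\in L^p(\Omega)$. Then $v\in H^2(\Omega)\cap C^1(\Omega)$ and $\|v\|_{H^2}\le C\|\Delta v\|_2$. If $\Omega$ is of class $C^{1,1}$, then also $\|v\|_{W^{2,p}}\le C\|\Delta v\|_p$.*

As in finite dimensions, the KKT conditions are sufficient. This requires no smoothness of $G$.

**Lemma 2.3** *Let $u\in K(u)$ and $0\le\lambda\in L^\infty(\Omega)$ satisfy*

$$-\operatorname{div}\big((1+\lambda)\nabla u\big)=f,\qquad\lambda\,\big(|\nabla u|-G(\cdot,u)\big)=0\qquad\text{in }\Omega.$$

*Then $u$ solves the QVI.*

**Proof:** For $v\in K(u)$ we have $\lambda\nabla u\cdot\nabla(v-u)\le0$. Testing the equation with $v-u$ gives (2). □

## 3 Regularity and Uniqueness

Section 3.1 shows that every solution has a Laplacian in $L^p$. Section 3.2 studies the curves along which the constraint is active. Both ingredients enter the comparison principle in Section 3.3.

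### 3.1 Regularity of Solutions

We first show that the resolvent of the Laplacian preserves feasibility up to an error of first order.

**Lemma 3.1** *There is a constant $C_0=C_0(\Omega,\gamma,\Gamma,L)>0$ with the following property. For $u\in K(u)$ and $0<\varepsilon\le1$, there is a Lipschitz function $u_\varepsilon$ on $\mathbb R^n$ such that $u_\varepsilon-\varepsilon\Delta u_\varepsilon=u$ in $\Omega$ and*

*(a) $|u-u_\varepsilon|\le C_0\sqrt\varepsilon$ in $\Omega$;*

*(b) $|\nabla u_\varepsilon|\le G(\cdot,u_\varepsilon)+C_0\varepsilon$ a.e.;*

*(c) $u_\varepsilon\ge-C_0\varepsilon$ on $\partial\Omega$.*

**Proof:** Put $N:=L(1+\Gamma)/\gamma$ and

$$\eta(x):=\frac{1-e^{-N\operatorname{dist}(x,\Omega)}}{N},\qquad\tilde u(x):=u(x)+G(x,0)\,\eta(x).$$

Then $\tilde u=u$ on $\overline\Omega$. Almost everywhere outside $\overline\Omega$, we have

$$|\nabla\tilde u|\le G(x,0)(1-N\eta)+L\eta\le G(x,0)-L\Gamma\eta\le G(x,\tilde u).$$

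Hence $\tilde u$ is bounded and Lipschitz, with $|\nabla\tilde u|\le G(\cdot,\tilde u)\le\Gamma$ a.e. in $\mathbb R^n$.

Let $\Phi_\varepsilon$ be the integrable fundamental solution of $I-\varepsilon\Delta$ on $\mathbb R^n$. It is an even probability density with second moment $2n\varepsilon$. The function $u_\varepsilon:=\Phi_\varepsilon*\tilde u$ satisfies the required equation, and $|\tilde u-u_\varepsilon|\le\Gamma\sqrt{2n\varepsilon}$. This is (a).

Under the probability measure $\Phi_\varepsilon(x-y)\,dy$, the vector $(y,\tilde u(y))$ has mean $(x,u_\varepsilon(x))$ and total variance at most $2n(1+\Gamma^2)\varepsilon$. When $G$ is expanded about this mean, the linear term integrates to zero. Therefore

$$|\nabla u_\varepsilon(x)|\le\int_{\mathbb R^n}G(y,\tilde u(y))\,\Phi_\varepsilon(x-y)\,dy\le G(x,u_\varepsilon(x))+nL(1+\Gamma^2)\varepsilon,$$

which is (b).

For (c), fix $x_0\in\partial\Omega$, and let $b$ be the signed distance to $\partial\Omega$, positive outside $\overline\Omega$. Thus $|b(x)|\le|x-x_0|$. We claim that

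$$\tilde u(x)\ge G(x_0,0)\,b(x)-C|x-x_0|^2\qquad\forall x\in\mathbb R^n.\tag{3}$$

For $x\notin\Omega$, this follows from $b-Nb^2/2\le\eta\le b$. For $x\in\Omega$, the closed ball of radius $2|x-x_0|$ about $x_0$ contains a boundary point nearest to $x$. On this ball, $|\nabla u|\le G(x_0,0)+C|x-x_0|$, and (3) follows again.

Now take an exterior ball with centre $y_0$ and uniform radius $r$ that touches $\partial\Omega$ at $x_0$. Since $b$ is 1-Lipschitz and $b(y_0)=r$,

$$b(x)\ge r-|x-y_0|\ge\frac{r^2-|x-y_0|^2}{2r}=\frac{(y_0-x_0)\cdot(x-x_0)}{r}-\frac{|x-x_0|^2}{2r}.$$

Insert this into (3) and integrate against $\Phi_\varepsilon(x_0-x)\,dx$. The linear term drops out, and we obtain (c). □

**Theorem 3.2** *Let Assumption 2.1 hold. Then every solution $u$ of the QVI satisfies*

$$\|\Delta u\|_p\le C(1+\|f\|_p).$$

*In particular, $u\in H^2(\Omega)\cap C^1(\Omega)$, and $u\in W^{2,p}(\Omega)$ if $\Omega$ is of class $C^{1,1}$.*

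**Proof:** With $u_\varepsilon$ from Lemma 3.1, define $M:=(L+1)/\gamma$, $t_0:=C_0e^{MR}$ and, in $\Omega$,

$$z:=\frac{u-u_\varepsilon}{\varepsilon}=-\Delta u_\varepsilon,\qquad Z:=(ze^{Mu}-t_0)^+,\qquad\varphi:=Z^{p-1}.$$

By Lemma 3.1 (c), $Z$ vanishes on $\partial\Omega$. Since $p>2$, the zero extension of $\varphi$ belongs to $X$. Moreover,

$$\nabla\varphi=\mu\,(\nabla z+Mz\nabla u),\qquad\mu:=(p-1)Z^{p-2}e^{Mu}\ge0.$$

We claim that $u-\tau\varphi\in K(u)$ for small $\tau>0$. It suffices to consider the set $\{Z>0\}$, on which $z>C_0$. With $\vartheta:=\tau\mu/\varepsilon$, we have

$$\nabla(u-\tau\varphi)=(1-\vartheta-\vartheta M\varepsilon z)\nabla u+\vartheta\nabla u_\varepsilon,$$

and both coefficients are nonnegative if $\tau$ is small. Lemma 3.1 (b) gives $|\nabla u_\varepsilon|\le G(\cdot,u)+L\varepsilon z+C_0\varepsilon$. Consequently,

$$|\nabla(u-\tau\varphi)|\le G(\cdot,u)+\vartheta\varepsilon\big(C_0-(M\gamma-L)z\big)\le G(\cdot,u),$$

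as claimed.

Using this test function in (2) and completing a square, we get

$$\int f\varphi\ge\int\nabla u\cdot\nabla\varphi=\int z\varphi+\varepsilon\int\nabla z\cdot\nabla\varphi\ \ge\ e^{-MR}\|Z\|_p^p-\frac{M^2\Gamma^2}{4}\int\mu\,\varepsilon z^2 .$$

On $\{Z>0\}$ we have $\varepsilon z\le C_0$ by Lemma 3.1 (a), and hence $\mu\varepsilon z^2\le C(Z^{p-1}+Z^{p-2})$. Hölder's inequality now yields $\|Z\|_p\le C(1+\|f\|_p)$, uniformly in $\varepsilon$.

Since $-\Delta u_\varepsilon\le e^{MR}(Z+t_0)$, a weak limit along a sequence $\varepsilon\downarrow0$ gives $-\Delta u\le h_+$ in the sense of distributions, where $\|h_+\|_p\le C(1+\|f\|_p)$. The function $-u$ solves the QVI with data $-f$ and $G(x,-s)$, so we also have $\Delta u\le h_-$ with the same bound. A distribution lying between two $L^p$ functions is itself an $L^p$ function lying between them. This proves the estimate, and Lemma 2.2 gives the remaining statements. □

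### 3.2 Rays and Characteristics

Let $u$ be a solution, and put $\nu:=f+\Delta u\in L^p(\Omega)$. Then (2) reads

$$\int\nu\,(u-v)\ge0\qquad\forall v\in K(u).\tag{4}$$

Set $g:=G(\cdot,u)$ on $\mathbb R^n$, and let $d_g(x,y)$ be the infimum of $\int g(\xi)|\dot\xi|\,dt$ over all Lipschitz curves $\xi$ in $\mathbb R^n$ joining $x$ and $y$. As $g$ is continuous and $\gamma\le g\le\Gamma$, the infimum is attained. For the same reason, a Lipschitz function $v$ satisfies $|\nabla v|\le g$ a.e. if and only if it is 1-Lipschitz for $d_g$.

**Definition 3.3** *A* ray *of $u$ is a curve $\xi:[0,l]\to\mathbb R^n$, parameterized by arc length, such that*

$$u(\xi(l))-u(\xi(0))=\int_0^l g(\xi(t))\,dt.$$

Note that a ray is a shortest curve for $d_g$ and that its subarcs are rays. In particular, $\frac{d}{dt}u(\xi)=g(\xi)\ge\gamma$. The next lemma shows that a test function needs to be controlled only along rays.

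**Lemma 3.4** *Let $\chi\in C(\mathbb R^n)$ vanish outside $\Omega$ and be nondecreasing along every ray of $u$. Then $\int\nu\chi\ge0$.*

**Proof:** Put $e(x,y):=u(y)+d_g(x,y)-u(x)\ge0$ and, for $t>0$,

$$\chi_t(x):=\max_{y\in\mathbb R^n}\Big\{\chi(y)-\frac{e(x,y)}{t}\Big\}\ \ge\ \chi(x).$$

The function $u-t\chi_t=\min_y\{u(y)-t\chi(y)+d_g(\cdot,y)\}$ is 1-Lipschitz for $d_g$.

We claim that $\delta_t:=\max_{\overline\Omega}(\chi_t-\chi)\to0$ as $t\downarrow0$. Otherwise there are $\delta>0$, $t_j\downarrow0$, $x_j\in\overline\Omega$ and $y_j\in\mathbb R^n$ with

$$\chi(y_j)-\chi(x_j)\ge\delta+e(x_j,y_j)/t_j .$$

Then $e(x_j,y_j)\to0$, so the $y_j$ are bounded. A limit point $(x,y)$ satisfies $e(x,y)=0$ and $\chi(y)\ge\chi(x)+\delta$. But then a shortest curve from $y$ to $x$ is a ray, which contradicts the assumption on $\chi$.

Let $T(s):=\operatorname{sgn}(s)(|s|-t\delta_t)^+$, and define $v_t:=T(u-t\chi_t)$ in $\Omega$ and $v_t:=0$ elsewhere. Since $|u-t\chi_t|\le t\delta_t$ on $\partial\Omega$, we have $v_t\in K(u)$. Furthermore, $|u-v_t-t\chi|\le2t\delta_t$. Insert $v_t$ into (4), divide by $t$, and let $t\downarrow0$. □

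We now construct the integrating factor. It is essential that it depends on $G$ only, and not on the solution.

**Lemma 3.5** *There is a locally Lipschitz function $J:\mathbb R^n\times\mathbb R\times\mathbb R^n\to(0,\infty)$, depending only on $G$, such that*

$$\frac{d}{dt}J\big(\xi,u(\xi),\nabla u(\xi)\big)=G_s\big(\xi,u(\xi)\big)\,J\big(\xi,u(\xi),\nabla u(\xi)\big)\tag{5}$$

*for every solution $u$ and every ray $\xi$ of $u$ that lies in $\Omega$.*

**Proof:** Consider the system

$$Y'(\sigma)=\frac{P}{G(Y,\sigma)^2},\qquad P'(\sigma)=\frac{\nabla_xG(Y,\sigma)+G_s(Y,\sigma)P}{G(Y,\sigma)}.\tag{6}$$

Its right-hand side is locally Lipschitz and grows at most linearly. Solutions therefore exist for all $\sigma$, are unique, and depend in a locally Lipschitz way on the initial time and the initial value. Given $(x,s,P_0)$, let $(Y,P)$ be the solution with $(Y,P)(s)=(x,P_0)$, and define

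$$J(x,s,P_0):=\exp\int_0^s\frac{G_s(Y(\sigma),\sigma)}{G(Y(\sigma),\sigma)}\,d\sigma .$$

This function is locally Lipschitz. By uniqueness for (6), along every solution of that system we have

$$\frac{d}{d\sigma}\log J\big(Y(\sigma),\sigma,P(\sigma)\big)=\frac{G_s(Y(\sigma),\sigma)}{G(Y(\sigma),\sigma)}.\tag{7}$$

Let $\xi$ be a ray in $\Omega$. By Theorem 3.2, $u$ and $g$ are continuously differentiable in $\Omega$, and $|\nabla u|\le g$ holds everywhere in $\Omega$. From $\nabla u(\xi)\cdot\dot\xi=g(\xi)$ and $|\dot\xi|=1$ a.e., we obtain

$$P:=\nabla u(\xi)=g(\xi)\,\dot\xi .$$

In particular, $\xi$ is of class $C^1$. Since $\xi$ is a shortest curve, the first variation of its weighted length vanishes, that is,

$$\dot P=\nabla g(\xi)=\nabla_xG(\xi,u(\xi))+G_s(\xi,u(\xi))\,P .$$

This holds weakly, and hence classically because the right-hand side is continuous. The new parameter $\sigma=u(\xi(t))$ satisfies $\dot\sigma=G(\xi,\sigma)$, so $(\xi,P)$ solves (6) in this parameter. Thus (5) follows from (7). □

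By Gronwall's inequality, $J$, $1/J$ and the Lipschitz constant of $J$ are bounded by some $C$ on the set where $x\in\overline\Omega$, $|s|\le R$ and $|P_0|\le\Gamma$.

If $G$ is independent of $x$, then $J=G(s)/G(0)$. This corresponds to the substitution $u\mapsto\int_0^u ds/G(s)$, which is familiar from superconductivity, cf. [1]. For general $G$, the factor $J$ also depends on the gradient. This is why Theorem 3.2 is needed to differentiate it.

### 3.3 Comparison and Stability

Let $u_1,u_2$ be solutions for right-hand sides $f_1,f_2\in L^p(\Omega)$. We write

$$\nu_i:=f_i+\Delta u_i,\qquad w:=(u_1-u_2)^+,\qquad\Theta:=1+|D^2u_1|+|\nu_2| .$$

By Theorem 3.2, $\Theta\in L^2(\Omega)$.

**Lemma 3.6** *There are $a_1,a_2\in C(\Omega)\cap H^1(\Omega)$ such that the functions $\phi_i:=a_iw$, extended by zero, have the following properties:*

*(a) $C^{-1}\le a_i\le C$, $\ |\nabla a_i|\le C(1+|D^2u_i|)$, and $|\phi_1-\phi_2|\le Cw\,(w+|\nabla w|)$ a.e.;*

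*(b) $\phi_1$ is nondecreasing along the rays of $u_1$, and $\phi_2$ is nonincreasing along the rays of $u_2$.*

**Proof:** Put $J_i(x):=J(x,u_i(x),\nabla u_i(x))$, and let $\bar J$ be the upper bound for $J$ noted above. With $A:=L\bar J/(2\gamma)$, define

$$a_1:=\frac1{J_1+A(R-u_1)w},\qquad a_2:=\frac1{J_2+A(R+u_2)w}.$$

The Lipschitz continuity of $J$ gives $J_i\in H^1(\Omega)$ with $|\nabla J_i|\le C(1+|D^2u_i|)$. It also gives $|J_1-J_2|\le C(w+|\nabla w|)$ on $\{w>0\}$. Since $R\pm u_i\ge0$, statement (a) follows.

The functions $\phi_i$ are continuous and nonnegative on $\mathbb R^n$. It therefore suffices to verify (b) on subarcs on which $w>0$, and these lie in $\Omega$.

Along such an arc of a ray of $u_1$, the function $u_1$ increases at the rate $G(\xi,u_1)$, whereas $u_2$ increases at most at the rate $G(\xi,u_2)$. Hence

$$\dot w\ge G(\xi,u_1)-G(\xi,u_2)\ge G_s(\xi,u_1)\,w-\tfrac L2w^2 .$$

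Using $1/\phi_1=J_1/w+A(R-u_1)$ and (5), we obtain

$$\frac{d}{dt}\frac1{\phi_1}=J_1\,\frac{G_s(\xi,u_1)w-\dot w}{w^2}-A\,G(\xi,u_1)\le\frac L2\bar J-A\gamma=0 .$$

Along an arc of a ray of $u_2$, we have instead

$$\dot w\le G(\xi,u_1)-G(\xi,u_2)\le G_s(\xi,u_2)\,w+\tfrac L2w^2 ,$$

and the same computation gives $\frac{d}{dt}(1/\phi_2)\ge-\frac L2\bar J+A\gamma=0$. □

The two weights lead to the following energy estimate.

**Proposition 3.7** *For $\kappa\ge0$, put $m:=(1+\kappa w)^{-1}$ and $\varphi:=\phi_1/(1+\kappa\phi_1)\in H^1_0(\Omega)$. Then*

$$\|m\nabla w\|_2^2\le C\|m\Theta w\|_2^2+C\int(f_1-f_2)\varphi,\qquad|\nabla\varphi|\le Cm\,(|\nabla w|+\Theta w),\tag{8}$$

*with constants independent of $\kappa$.*

**Proof:** Let $\psi(t):=t/(1+\kappa t)$, so that $\varphi=\psi(\phi_1)$. Lemmas 3.4 and 3.6 (b) give

$$\int\nu_1\,\psi(\phi_1)\ \ge\ 0\ \ge\ \int\nu_2\,\psi(\phi_2).$$

We have $-\Delta(u_1-u_2)=f_1-f_2-\nu_1+\nu_2$, and $\nabla\varphi=0$ a.e. on $\{w=0\}$. It follows that

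$$\int\nabla w\cdot\nabla\varphi\le\int(f_1-f_2)\varphi+\int\nu_2\,\big(\psi(\phi_1)-\psi(\phi_2)\big).\tag{9}$$

For $t$ between $\phi_1$ and $\phi_2$, the derivative $\psi'(t)=(1+\kappa t)^{-2}$ lies between $C^{-1}m^2$ and $Cm^2$. Together with $\nabla\varphi=\psi'(\phi_1)(a_1\nabla w+w\nabla a_1)$ and Lemma 3.6 (a), this gives

$$\begin{aligned}|\nabla\varphi|&\le Cm^2\,(|\nabla w|+\Theta w),\\ \nabla w\cdot\nabla\varphi&\ge C^{-1}m^2|\nabla w|^2-Cm^2\,\Theta w\,|\nabla w|,\\ |\nu_2|\,|\psi(\phi_1)-\psi(\phi_2)|&\le Cm^2\,\Theta w\,(w+|\nabla w|).\end{aligned}$$

Since $m\le1\le\Theta$, the assertion follows from (9) and Young's inequality. □

We can now prove the main result.

**Theorem 3.8** *Let Assumption 2.1 hold, and let $u_1,u_2$ solve the QVI for $f_1,f_2\in L^p(\Omega)$. If $f_1\le f_2$ a.e. on $\{u_1>u_2\}$, then $u_1\le u_2$. For every $f\in L^p(\Omega)$, the QVI has exactly one solution.*

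**Proof:** Under the stated condition, $\int(f_1-f_2)\varphi\le0$. Observe that

$$\kappa m\nabla w=\nabla\log(1+\kappa w)\qquad\text{and}\qquad\kappa mw\le1 .$$

Multiplying the first inequality in (8) by $\kappa^2$ and applying Poincaré's inequality, we obtain

$$\|\log(1+\kappa w)\|_2\le C\|\Theta\|_2\qquad\forall\kappa\ge0 .$$

Letting $\kappa\to\infty$ shows that $w=0$. Uniqueness follows by taking $f_1=f_2$ and exchanging the two solutions. Existence is known from [13], and the proof of Theorem 4.3 below establishes it independently. □

The same estimate yields a quantitative statement.

**Theorem 3.9** *Let Assumption 2.1 hold with $\Omega$ of class $C^{1,1}$. For each $\Lambda>0$, there is a constant $C_\Lambda$ such that*

$$\|\nabla(u_1-u_2)\|_2\le C_\Lambda\|f_1-f_2\|_{H^{-1}}\qquad\text{whenever }\|f_1\|_p,\|f_2\|_p\le\Lambda .$$

**Proof:** In this proof, constants may depend on $\Lambda$. By Theorem 3.2 and Lemma 2.2, $\|\Theta\|_p\le C$. We may assume that $\delta:=\|f_1-f_2\|_{H^{-1}}>0$. From (8), we get

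$$\|m\nabla w\|_2\le C\|m\Theta w\|_2+C\delta .\tag{10}$$

For $\kappa=1/\delta$, this implies $\|\log(1+w/\delta)\|_2\le C$. Hence the set $E_T:=\{w>T\delta\}$ has measure at most $C/\log^2(1+T)$ for every $T>0$.

Since $p>n$, we can choose $r<\infty$ with $H^1_0(\Omega)\subset L^r(\Omega)$ and $\beta:=\frac12-\frac1p-\frac1r>0$. Now apply (10) with $\kappa=0$, and split $\Omega$ into $E_T$ and its complement:

$$\|\nabla w\|_2\le C\|\Theta\|_p\|w\|_r|E_T|^\beta+C(T+1)\delta\le C|E_T|^\beta\|\nabla w\|_2+C(T+1)\delta .$$

For a sufficiently large $T$, independent of $\delta$, the first term on the right can be absorbed. Thus $\|\nabla w\|_2\le C\delta$. Exchanging $u_1$ and $u_2$ completes the proof. □

## 4 Algorithm and Convergence

We now apply the method of [11] to the QVI (2). Section 4.1 states it in function space, and Section 4.2 treats the subproblems and the convergence.

### 4.1 Statement of Algorithm

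Fix $q\ge2$ with $2q>n$; for $n\le3$, one may take $q=2$. The space $V:=W_0^{1,2q}(\Omega)$, with norm $\|\nabla\cdot\|_{2q}$, is compactly embedded in $C(\overline\Omega)$. We describe the constraint by

$$g^P(v,u):=\tfrac1q\big(|\nabla v|^q-G(\cdot,u)^q\big),\qquad h(u):=g^P(u,u)\in L^2(\Omega).$$

For a multiplier estimate $\bar\lambda^k$ and a penalty parameter $\rho_k$, define $F_k:V\to V^*$ by

$$F_k(u):=-\Delta u-\operatorname{div}\Big(\big(\bar\lambda^k+\rho_kh(u)\big)^+|\nabla u|^{q-2}\nabla u\Big)-f .$$

**Algorithm 4.1** (Multiplier-Penalty Method)

(S.0) Fix $\lambda^{\max}\ge0$, $\tau\in(0,1)$, $\omega>1$, $\rho_0>0$, and nonnegative tolerances $\varepsilon_k\to0$. Put $r_0:=\infty$ and $k:=0$.

(S.1) Select a measurable function $\bar\lambda^k$ with $0\le\bar\lambda^k\le\lambda^{\max}$.

(S.2) Find $u^{k+1}\in V$ with $\|F_k(u^{k+1})\|_{V^*}\le\varepsilon_k$, and put $\lambda^{k+1}:=(\bar\lambda^k+\rho_kh(u^{k+1}))^+$.

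(S.3) Put $r_{k+1}:=\|\min\{-h(u^{k+1}),\lambda^{k+1}\}\|_2$. Let $\rho_{k+1}:=\rho_k$ if $r_{k+1}\le\tau r_k$, and $\rho_{k+1}:=\omega\rho_k$ otherwise.

(S.4) Increase $k$ by one and return to (S.1).

### 4.2 Subproblems and Convergence

No monotonicity of $F_k$ is needed for the subproblems to be uniquely solvable. The uniqueness part of the next proof is the argument of [17].

**Proposition 4.2** *Under Assumption 2.1, the equation $F_k(u)=0$ has exactly one solution in $V$.*

**Proof:** For $v\in C(\overline\Omega)$, the functional

$$u\mapsto\int\Big[\tfrac12|\nabla u|^2-fu+\tfrac1{2\rho_k}\big((\bar\lambda^k+\rho_kg^P(u,v))^+\big)^2\Big]$$

is continuous, strictly convex and coercive on $V$. Since $G\le\Gamma$, its minimizer $S(v)$ is bounded in $V$, uniformly in $v$. If $v_j\to v$ uniformly, the functionals converge uniformly on bounded subsets of $V$. Every weak limit point of $S(v_j)$ therefore equals $S(v)$. Thus $S$ is a continuous self-map of $C(\overline\Omega)$ with relatively compact range. Schauder's theorem gives a fixed point, which is a zero of $F_k$.

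Now write $F_k(u)=-\operatorname{div}a(x,u,\nabla u)-f$. The map $P\mapsto a(x,s,P)-P$ is the gradient of a convex function, and there is a constant $c_k$ with

$$|a(x,s,P)-a(x,t,P)|\le c_k|s-t|\,|P|^{q-1}.$$

Let $u_1,u_2$ be two zeros, and put $w:=(u_1-u_2)^+$ and $m:=(1+\kappa w)^{-1}$. Testing the difference of the equations with $mw$ gives

$$\int m^2|\nabla w|^2\le c_k\int m^2w\,|\nabla u_2|^{q-1}|\nabla w| .$$

Hence $\|\nabla\log(1+\kappa w)\|_2\le c_k\big\||\nabla u_2|^{q-1}\big\|_2$ for all $\kappa\ge0$. As before, this forces $w=0$, and uniqueness follows by symmetry. □

The identification of limit points in the next proof follows the lines of [12]. Theorem 3.8 turns it into convergence of the entire sequence.

**Theorem 4.3** *Let Assumption 2.1 hold. Then every sequence $\{u^k\}$ generated by Algorithm 4.1 converges strongly in $V$, and hence uniformly, to the unique solution of the QVI.*

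**Proof:** Here constants may depend on all the data, but not on $k$. Abbreviate $u_k:=u^{k+1}$, $\lambda_k:=\lambda^{k+1}$ and $h_k:=h(u_k)$. By (S.3), either $\rho_k\to\infty$ or $r_k\to0$.

On $\{h_k<0\}$, we have $\lambda_k\le\lambda^{\max}$ and $h_k^-\le\Gamma^q/q$. If also $\lambda_k>0$, then $h_k^-\le\lambda^{\max}/\rho_k$. Consequently,

$$\eta_k:=\int\lambda_kh_k^-\le C\min\{r_{k+1},1/\rho_k\}\to0 .$$

For $v\in K(u_k)$, convexity gives

$$|\nabla u_k|^{q-2}\nabla u_k\cdot\nabla(u_k-v)\ge h_k-g^P(v,u_k)\ge h_k .$$

Moreover, $\lambda_kh_k^+\ge\rho_k(h_k^+)^2$. Testing $F_k(u_k)$ with $u_k-v$ therefore yields

$$\int\nabla u_k\cdot\nabla(u_k-v)+\rho_k\|h_k^+\|_2^2\le\int f(u_k-v)+\eta_k+\varepsilon_k\|u_k-v\|_V .\tag{11}$$

For $v=0$, this gives $\rho_k\|h_k^+\|_2^2\le C(1+\|u_k\|_V)$. On the other hand,

$$|\nabla u_k|^{2q}\le C\big(1+(h_k^+)^2\big).\tag{12}$$

Hence $\{u_k\}$ is bounded in $V$, and $\|h_k^+\|_2\le\min\{r_{k+1},C\rho_k^{-1/2}\}\to0$.

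Consider any subsequence that converges weakly in $V$, and thus uniformly, to some $u$. Then $\|g^P(u_k,u)^+\|_2\to0$, and weak lower semicontinuity gives $u\in K(u)$. For $v\in K(u)$, we have $t_kv\in K(u_k)$, where

$$t_k:=\frac{\gamma}{\gamma+L\|u_k-u\|_\infty}\to1 .$$

Inserting $t_kv$ into (11), we find

$$\|\nabla u\|_2^2\le\limsup\|\nabla u_k\|_2^2\le\int\nabla u\cdot\nabla v+\int f(u-v).$$

Thus $u$ solves the QVI, which also proves existence. The choice $v=u$ shows that the subsequence converges strongly in $H_0^1$. By (12) and Vitali's theorem, it converges strongly in $V$. Since the solution is unique, the entire sequence converges. □

## 5 A Counterexample Below $C^{1,1}$

We finally show that the Lipschitz continuity of $\nabla G$ cannot be replaced by Hölder continuity. The notation introduced here is local to this section.

**Theorem 5.1** *Let $\Omega$ be the unit disc in $\mathbb R^2$. There are $f\in C(\overline\Omega)$ and a function $G$, lying between two positive constants and having a finite $C^{1,\alpha}(\mathbb R^3)$ norm for every $\alpha\in(0,1)$, such that the QVI has two solutions $u_1,u_2\in C^\infty(\overline\Omega)$ with $u_1>u_2$ in $\Omega$.*

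The difference $w=u_1-u_2$ is halved in each of infinitely many thin annuli. In each annulus, this happens first over one arc and then over another. Fast ripples move flux in the angular direction and keep both multipliers nonnegative. The use of oscillations whose products have a prescribed mean is borrowed from Nash [14].

**Proof:** We use coordinates $(\theta,y)\in\mathbb T\times\mathbb R$ with $\mathbb T:=\mathbb R/2\pi\mathbb Z$ and $x=e^y(\cos\theta,\sin\theta)$. Then

$$|\nabla_xv|=e^{-y}|\nabla_{\theta,y}v|,\qquad\operatorname{div}_x(a\nabla_xv)=e^{-2y}\operatorname{div}_{\theta,y}(a\nabla_{\theta,y}v).$$

Choose a smooth positive radial function $G_0$ on $\mathbb R^2$ that equals $1/|x|$ for $\frac12\le|x|\le1$ and is constant for large $|x|$. Choose a smooth radial function $u_2$ on $\overline\Omega$ with $|\nabla u_2|\le G_0$ and $u_2=\log|x|=y$ for $|x|\ge\frac12$.

*Step 1: Fixed profiles.* On $\mathbb T\times[0,7]$, with variables $(\theta,t)$, we call the sets $2i-1\le t\le2i$ $(i=1,2,3)$ *ripple bands*. The sets $2i\le t\le2i+1$ $(i=1,2)$ are called *step bands*.

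Take smooth functions $e_1,e_2\ge0$ on $\mathbb T$ with $e_1+e_2=1$, supported in proper closed arcs $A_1,A_2$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$. Define

$$W(\theta,t):=2-e_1(\theta)\chi(t-2)-e_2(\theta)\chi(t-4).$$

Then $W=2$ for $t\le2$, $W=1$ for $t\ge5$, and $W_t\le0$. Moreover, $W_t$ vanishes outside

$$D:=\bigcup_{i=1}^2A_i\times\big[2i+\tfrac13,\,2i+\tfrac23\big].$$

We also fix:

- a smooth function $N\ge0$, compactly supported in $\mathbb T\times(0,7)$, which equals $1$ on the ripple bands and whose zero set within $\mathbb T\times[1,6]$ is exactly $D$;
- smooth functions $P_1,P_2$ on $\mathbb T$ with $P_i'>1+\|W_t\|_\infty$ on $A_i$, which is possible because $A_i\ne\mathbb T$;
- functions $\mu_1,\mu_2\in C_c^\infty(0,1)$ that have mean zero and are orthonormal in $L^2(0,1)$.

*Step 2: The layers.* For $j\ge j_0$, put

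$$c:=2^{-j},\qquad d:=j^{-2},\qquad k:=\lceil e^{\sqrt j}\,\rceil,\qquad y_j:=-7\sum_{i\ge j}i^{-2}.$$

For every fixed $M$, we have $kd^M\to\infty$ and $ck^M\to0$ as $j\to\infty$. All constants in $O(\cdot)$ below are independent of $j$. We take $j_0$ sufficiently large; in particular, $y_{j_0}>-\log2$.

The $j$th layer is the set $y_j\le y\le y_{j+1}$, on which $t:=(y-y_j)/d\in[0,7]$. For $i=1,2,3$, define

$$S_i:=\mu_1(t-2i+1)\cos k\theta+\mu_2(t-2i+1)\sin k\theta,\qquad Q_i:=k^{-1}\partial_\theta S_i .$$

These functions are supported in the $i$th ripple band, and

$$\int_0^7Q_i\,dt=0,\qquad\int_0^7Q_i^2\,dt=1\qquad\forall\theta\in\mathbb T.\tag{13}$$

Put $E(\theta,t):=\int_0^t(1+d^2N)W_\theta\,dt'$ and

$$\sigma_1:=P_1,\qquad\sigma_2:=P_2-P_1,\qquad\sigma_3:=-P_2-d^2E(\cdot,7).$$

On the layer, we now define

$$\begin{aligned}r&:=\frac{c}{kd^5}\sum_{i=1}^3S_i, & w&:=cW+r,\\ \lambda_1&:=d^2N+d^3\sum_{i=1}^3\sigma_iQ_i,\qquad & \Psi&:=\int_{y_j}^y(1+\lambda_1)\,w_\theta\,dy',\end{aligned}$$

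and

$$\lambda_2:=(1+\lambda_1)(1+w_y)+\Psi_\theta-1 .$$

Note that $w_\theta=c\,(W_\theta+d^{-5}\sum_iQ_i)$. Since $N$ and $W_\theta$ do not depend on $t$ within a ripple band, (13) gives

$$\Psi=\frac cd\Big(d^2E+\sum_{i:\,2i\le t}\sigma_i\Big)\qquad\text{outside the open ripple bands.}\tag{14}$$

In particular, $\Psi=0$ for $t\le1$ and for $t\ge6$.

Near the two ends of the layer, $w$ equals $2c$ and $c$, respectively, and $\lambda_1=\lambda_2=\Psi=0$. On the inner disc $|x|\le e^{y_{j_0}}$, put $w:=2^{1-j_0}$ and $\lambda_1:=\lambda_2:=\Psi:=0$. All these functions are then smooth in $\Omega$, and $w>0$.

On the $j$th layer, $w$, $\Psi$ and each fixed derivative of them are $O(ck^M)$ for some $M$. They are therefore smaller than any power of $d$. Hence $u_1:=u_2+w$ belongs to $C^\infty(\overline\Omega)$ and vanishes on $\partial\Omega$.

*Step 3: The equation.* In the coordinates $(\theta,y)$, we have on each layer

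$$(1+\lambda_1)\nabla u_1-(1+\lambda_2)\nabla u_2=(\Psi_y,-\Psi_\theta),$$

which is divergence free. On the inner disc, the two fluxes coincide. Thus

$$f:=-\operatorname{div}_x\big((1+\lambda_i)\nabla_xu_i\big)$$

is the same function for $i=1$ and $i=2$. It is smooth in $\Omega$, and on the $j$th layer it equals $-e^{-2y}\partial_y\lambda_2=O(d)$. Hence $f\in C(\overline\Omega)$. Both multipliers are bounded.

*Step 4: Signs of the multipliers.* On the ripple bands, $\lambda_1\ge d^2/2$ and $\lambda_2=\lambda_1+o(d^2)$, so both are positive. Elsewhere, $\lambda_1=d^2N\ge0$. For $t\le1$ and $t\ge6$, we have $\lambda_2=\lambda_1$.

On the $i$th step band, (14) and $NW_t=0$ give

$$\lambda_2=d^2N+\frac cd\big(W_t+P_i'+d^2E_\theta\big).$$

For $\theta$ in a fixed open neighbourhood of $A_i$, the bracket is positive. For all other $\theta$, the function $N$ has a fixed positive lower bound, while $c/d=o(d^2)$. Hence $\lambda_2\ge0$ everywhere.

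*Step 5: The gradient bound.* On the $j$th layer, set

$$H:=\sqrt{(1+r_y)^2+w_\theta^2},\qquad b:=\frac{H-1}{w}=\frac{r_y(2+r_y)+w_\theta^2}{w\,(1+H)} .$$

The function $b$ vanishes near both ends of the layer. Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(z)=z$ for $|z|\le1$, and define

$$G_j(\theta,y,s):=k^{-1}\,b(\theta,y)\,\zeta\big(k(s-y)\big),\qquad G:=G_0\Big(1+\sum_{j\ge j_0}G_j\Big),$$

where $G_j$ is extended by zero outside its layer. Since $0<kw\le1$, we have on the layers

$$G(\cdot,u_2)=e^{-y}=|\nabla_xu_2|,\qquad G(\cdot,u_1)=e^{-y}(1+bw)=e^{-y}H .$$

Moreover, $0<1+w_y\le1+r_y$, with $w_y=r_y$ outside $D$. Therefore $|\nabla_xu_1|\le G(\cdot,u_1)$, with equality outside $D$, and $\lambda_1=0$ on $D$. On the inner disc, $G=G_0$, $\nabla u_1=\nabla u_2$, and both multipliers vanish. Thus both pairs $(u_i,\lambda_i)$ satisfy the conditions of Lemma 2.3.

*Step 6: Smoothness of $G$.* Say that a function of $(\theta,y,s)$ has *size* $\eta$ if its derivatives of order $l$ are $O(\eta k^l)$ for $l=0,1,2$. Sizes multiply under products.

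The function $r_y$ has size $c/(kd^6)$, and $w_\theta$ has size $c/d^5$. The functions $c/w$, $1/(1+H)$ and $\zeta(k(s-y))$ have size $1$. Hence $b$ has size

$$\frac1{kd^6}+\frac{c}{d^{10}}=O\Big(\frac1{kd^6}\Big),$$

and $G_j$ has size $k^{-2}d^{-6}$. Interpolation between first and second derivatives gives

$$\|G_j\|_{C^{1,\alpha}}=O(d^{-6}k^{\alpha-1})=O\big(j^{12}e^{-(1-\alpha)\sqrt j}\big).$$

This is summable for every $\alpha<1$, and the change of coordinates is smooth on a neighbourhood of the closed annulus containing all layers. Hence $G$ has the stated regularity. For large $j_0$, we also have $G_0/2\le G\le2G_0$. □

Note that the proof of Proposition 4.2 uses only the bounds and the Lipschitz continuity of $G$. In this example, every multiplier-penalty subproblem therefore has exactly one solution, although the QVI has at least two.

## 6 Final Remarks

For the Dirichlet Laplacian on a convex or $C^{1,1}$ domain, with data in $L^p$ for some $p>n$, the class $C^{1,1}$ is the exact Hölder threshold at which a positive pointwise gradient bound guarantees uniqueness. Under Assumption 2.1, these problems also form a class on which the multiplier-penalty method converges without any monotonicity of its subproblems.

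Two questions remain open: a) Does Theorem 3.8 hold for the $p$-Laplacian, or on general Lipschitz domains? The factor $J$ does not involve the differential operator, but Lemma 3.1 uses linearity and the exterior ball condition. b) Can Theorem 3.9 be extended to an error bound in terms of the full KKT residual? Such a bound would give a rate of convergence for Algorithm 4.1.

## References

[1] J.W. Barrett and L. Prigozhin: *A quasi-variational inequality problem in superconductivity.* Mathematical Models and Methods in Applied Sciences 20, 2010, pp. 679–706.

[2] H. Brezis and G. Stampacchia: *Sur la régularité de la solution d'inéquations elliptiques.* Bulletin de la Société Mathématique de France 96, 1968, pp. 153–180.

[3] M. Brokate, P. Krejčí, and H. Schnabel: *On uniqueness in evolution quasivariational inequalities.* Journal of Convex Analysis 11, 2004, pp. 111–130.

[4] J. Droniou: *Non-coercive linear elliptic problems.* Potential Analysis 17, 2002, pp. 181–203.

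[5] L.C. Evans and W. Gangbo: *Differential equations methods for the Monge–Kantorovich mass transfer problem.* Memoirs of the American Mathematical Society 137, 1999.

[6] F. Facchinei, C. Kanzow, and S. Sagratella: *QVILIB: A library of quasi-variational inequality test problems.* Pacific Journal of Optimization 9, 2013, pp. 225–250.

[7] W. Gangbo: *An elementary proof of the polar factorization of vector-valued functions.* Archive for Rational Mechanics and Analysis 128, 1994, pp. 381–399.

[8] D. Gilbarg and N.S. Trudinger: *Elliptic Partial Differential Equations of Second Order.* Springer, 2nd edition, 1983.

[9] P. Grisvard: *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.

[10] M. Hintermüller and C.N. Rautenberg: *A sequential minimization technique for elliptic quasi-variational inequalities with gradient constraints.* SIAM Journal on Optimization 22, 2012, pp. 1224–1257.

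[11] C. Kanzow: *On the multiplier-penalty-approach for quasi-variational inequalities.* Preprint 329, Institute of Mathematics, University of Würzburg, 2015.

[12] C. Kanzow and D. Steck: *Quasi-variational inequalities in Banach spaces: Theory and augmented Lagrangian methods.* SIAM Journal on Optimization 29, 2019; arXiv:1810.00406.

[13] M. Kunze and J.F. Rodrigues: *An elliptic quasi-variational inequality with gradient constraints and some of its applications.* Mathematical Methods in the Applied Sciences 23, 2000, pp. 897–908.

[14] J. Nash: *$C^1$ isometric imbeddings.* Annals of Mathematics 60, 1954, pp. 383–396.

[15] J.-S. Pang and M. Fukushima: *Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games.* Computational Management Science 2, 2005, pp. 21–56.

[16] J.F. Rodrigues and L. Santos: *Variational and quasi-variational inequalities with gradient type constraints.* In: *Topics in Applied Analysis and Optimisation.* Springer, 2019; arXiv:1809.02059.

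[17] N.S. Trudinger: *On the comparison principle for quasilinear divergence structure equations.* Archive for Rational Mechanics and Analysis 57, 1974, pp. 128–133.
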